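# Learning by Not Trading: The Long Run of Cost-aware Portfolios in a Large Universe of Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each date, a cost-aware investor estimates moments from the latest $n$ returns of $p$ assets and solves a one-period mean-variance problem with transaction costs. This paper determines where the holdings go in the long run. We assume i.i.d. Gaussian returns, disjoint estimation windows, and no drift of the holdings between dates.

When the means are estimated and the covariance matrix is known but arbitrary, the holdings have a stationary law centered at the *frictionless* Markowitz portfolio. If each proportional cost is at least $z$ standard errors and $z^2\ge 8\log 2p$, the long-run loss net of costs is at most $64/z^2$ times the minimax loss from one window in a market without costs. For fixed cost-to-volatility ratios this is $O(p/n^2)$ in place of $p/n$. No sparsity is needed, and the order is exact for uncorrelated assets with a cash account.

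We obtain the same rate for minimum-variance portfolios computed from singular sample covariance matrices. That result assumes a costless index, small cost rates proportional to volatility, a correlation matrix with smallest eigenvalue bounded below, and a stop-loss. The gain can take a number of dates exponential in $z^2$ to appear.

## 1 Introduction

The mean-variance portfolio of Markowitz (1952) is hard to estimate in a large universe. With $n$ observations of $p$ assets, the plug-in portfolio loses utility of order $p/n$, and for $p>n$ the sample covariance matrix is singular. The usual remedy is to assume that the optimal portfolio is sparse or has bounded gross exposure.

Transaction costs add a second feature, which is that today's decision depends on yesterday's holdings. Fan, Medeiros, Yang and Yang (2024) study the resulting multi-period procedure. Under sparsity and eigenvalue conditions, they compare each estimated trade with the trade of an oracle who knows the moments. This treats estimation error as a small perturbation, one date at a time.

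We study the accumulated effect of the errors, and it turns out not to be a perturbation. Under proportional costs, the oracle trades to the boundary of the no-trade region and stays there. The estimator keeps trading on rare, extreme windows. These trades point toward the Markowitz portfolio more often than away from it, and the holdings store what they reveal.

### 1.1 Main Takeaways

All results concern the stationary Gaussian model without drift described in Section 2.1.

Firstly, with estimated means and a known covariance matrix, infrequent trading produces accuracy (Theorem 1). If the investor trades on a fraction $\varpi$ of the dates, the holdings are as precise as a frictionless plug-in portfolio based on $\frac n2\log(1/\varpi)$ observations. This holds for every covariance matrix and for asset-specific proportional and quadratic costs. With fixed proportional cost-to-volatility ratios, the long-run loss net of costs vanishes when $p=o(n^2)$, even if the Markowitz portfolio is dense.

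Secondly, we solve the case of uncorrelated assets with a cash account and proportional costs exactly (Proposition 1). It shows that the rate is sharp, and that the estimator can beat its own oracle by a factor of order $z^4$. For correlated assets in the same setting, we bound the time needed to reach this rate (Theorem 2).

Thirdly, the effect survives a singular sample covariance matrix (Theorem 3). For minimum-variance portfolios under Assumptions (B1)–(B3), the long-run excess variance is $O(p/n^2)$. These assumptions allow pervasive factors and impose no sparsity.

The results describe a rule in common use and do not claim that it is efficient. An investor who knew that the market was stationary would do better by pooling all windows.

### 1.2 Brief Literature Review

Kan and Zhou (2007) and El Karoui (2010) quantify the loss of plug-in portfolios. Fan, Zhang and Yu (2012) and Ao, Li and Zheng (2019) reduce it through gross-exposure constraints or sparsity. These analyses use a single sample.

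The closest work is Hautsch and Voigt (2019). They interpret turnover penalties as shrinkage and document their empirical advantage. They also show that, with quadratic costs and fixed moments, repeated rebalancing can converge to the efficient portfolio. Olivares-Nadal and DeMiguel (2018) relate costs to robustness, and Ledoit and Wolf (2025) give further empirical evidence. Mei, DeMiguel and Nogales (2016) describe the no-trade region when the moments are known.

DeMiguel, Martín-Utrera and Nogales (2015) treat parameter uncertainty under quadratic costs. A recent preprint (arXiv:2612.17402) converts estimation rates and update schedules into trading regret. To our knowledge, the accuracy of the stationary holdings under proportional costs and repeated estimation has not been determined before.

Several ideas come from elsewhere. Hellman and Cover (1970) showed that a learner with little memory benefits from reacting only to extreme observations. Convergence by contraction on average is standard (Diaconis and Freedman, 1999). Our variance bound uses the hypercontractive method of Talagrand (1994), as developed by Cordero-Erausquin and Ledoux (2012) and Chatterjee (2014). What we add is that the method applies to the whole history of a rebalancing rule, with constants free of the covariance matrix. Theorem 3 needs a different, direct argument.

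### 1.3 Organization of the Paper

Section 2 states the model and the results, and Section 3 concludes. All proofs of the theorems and the proposition are in the Supplementary Material.

**Notations:** $c$ and $C$ are positive absolute constants that may change from line to line. The standard normal upper tail is $\bar\Phi$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $x_+=\max(x,0)$.

## 2 Methodology

### 2.1 Preliminary

We impose two assumptions throughout.

- **(A1)** Returns are i.i.d. $N(\mu,\Sigma)$ with $\Sigma$ positive definite. Different dates use disjoint estimation windows.
- **(A2)** Holdings change only through trades: $w_t=w_{t-1}+\delta_t$.

Assumption (A2) is the convention of Gârleanu and Pedersen (2013). It omits the price drift of the weights that Fan et al. (2024) include.

Trades lie in a subspace $\mathcal V$ of dimension $d\ge1$. This is $\{\delta:\mathbf 1^\top\delta=0\}$ for a fully invested fund, and $\mathbb R^p$ if there is a cash account. The cost-aware rule is

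$$
\delta_t=\arg\min_{\delta\in\mathcal V}\ \delta^\top\hat\Sigma_t\delta+2w_{t-1}^\top\hat\Sigma_t\delta-\gamma\hat\mu_t^\top\delta+\mathbf C(\delta),
\qquad
\mathbf C(\delta)=\sum_j\big(\alpha_j|\delta_j|+\beta_j\delta_j^2\big),
\tag{1}
$$

with $\alpha_j,\beta_j\ge0$. This is the rule of Hautsch and Voigt (2019). It also covers the Lasso estimator CAPE-L of Fan et al. (2024), whose penalty is absorbed into $\alpha_j$.

Let $w^M$ minimize $w^\top\Sigma w-\gamma\mu^\top w$ over $w_0+\mathcal V$. The utility lost by holding $w$ is

$$
L(w)=(w-w^M)^\top\Sigma(w-w^M).
$$

Two benchmarks are useful.

1. **The frictionless plug-in portfolio.** With $\Sigma$ known and $\hat\mu_t$ the mean of $n$ returns, its expected loss is $ds^2$, where $s^2=\gamma^2/(4n)$. This is also the minimax loss from one window, because the problem is that of estimating a $d$-dimensional Gaussian mean.
2. **The oracle.** It solves (1) with the true moments. Under proportional costs it trades at most once.

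### 2.2 Cost-aware Portfolios with Estimated Means

Let $\gamma>0$ and $\hat\Sigma_t=\Sigma$, and let $\hat\mu_t$ be the mean of $n$ returns. Put $\sigma_j^2=\Sigma_{jj}$. We measure the proportional costs in standard errors:

$$
z_j=\frac{\alpha_j\sqrt n}{\gamma\sigma_j},\qquad z=\min_jz_j,\qquad \bar z=\max_jz_j .
$$

**Theorem 1.** *Under (A1)–(A2), the following hold for every $\mu$, $\Sigma$ and $w_0$.*

*(i) The holdings $w_t$ converge, in distribution and in second moments, to a vector $w_\infty$ that is symmetric about $w^M$. The limits*

$$
\varpi=\lim_t\Pr(\delta_t\ne0),\qquad \mathcal L=\lim_t\mathbb E\big[L(w_t)+\mathbf C(\delta_t)\big]
$$

*exist.*

*(ii) With the convention $1/0=\infty$,*

$$
\operatorname{Cov}(w_\infty)\preceq\min\Big\{1,\frac{2}{\log(1/\varpi)}\Big\}\,s^2\,\Sigma^{-1},
\qquad
\mathcal L\le\frac{8\,ds^2}{\log(1/\varpi)} .
$$

*(iii) $\varpi\le2p\,e^{-z^2/4}$. Hence, if $z^2\ge8\log2p$,*

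$$
\mathcal L\le\frac{64}{z^2}\,ds^2=\frac{16\,\gamma^4\,d}{n^2\,\min_j(\alpha_j/\sigma_j)^2}.
$$

Part (ii) says that costs never make the long-run holdings less accurate than the frictionless plug-in portfolio. Part (iii) says that, for $z$ large enough, the investor does better *after paying the costs* than a plug-in investor who pays none.

The condition on $z$ matches the tuning in Fan et al. (2024). Their Lasso penalty $M\sqrt{\log p/n}$ satisfies it whenever $p\ge2$ and $M\ge4\gamma\max_j\sigma_j$.

**Corollary 1.** *In the setting of Theorem 1, let $n\to\infty$ with $p=o(n^2)$ and $\gamma$ fixed. Suppose that $\mu^\top\Sigma^{-1}\mu$ is bounded, and that $\min_j\alpha_j/\sigma_j$ and $w^{M\top}\Sigma w^M$ are bounded away from zero. Then, under the stationary law, the out-of-sample Sharpe ratio net of costs differs from the Sharpe ratio of $w^M$ by $o_p(1)$.*

Indeed, Theorem 1 gives $\mathcal L\to0$. The mean return differs from that of $w^M$ by at most $(\mu^\top\Sigma^{-1}\mu\cdot L)^{1/2}$, and the volatility by at most $L^{1/2}$.

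The next result shows the mechanism and the sharpness of the rate.

**Proposition 1.** *In the setting of Theorem 1, let $\mathcal V=\mathbb R^p$, $\beta=0$ and $\Sigma$ diagonal. Put $x_{t,j}=\sigma_j(w_{t,j}-w_j^M)/s$.*

*(i) The stationary distribution function of $x_{t,j}$ is*

$$
F_j(y)=\frac{\bar\Phi(z_j-y)}{\bar\Phi(z_j-y)+\bar\Phi(z_j+y)} .
$$

*As $z_j\to\infty$, $z_jx_{\infty,j}$ converges to a logistic law and $z_j^2\,\mathbb Ex_{\infty,j}^2\to\pi^2/12$.*

*(ii) Suppose that $|x_{0,j}|\ge z_j$. Then the oracle has $x_{t,j}^2=z_j^2$ for all $t\ge1$. The estimator has $\mathbb Ex_{t,j}^2\ge z_j^2/8$ for all $t\le e^{z_j^2/8}$.*

With equal $z_j$ and such a start, the long-run losses compare as follows.

| Rule | Long-run loss per date |
|---|---|
| Cost-aware oracle | $z^2\cdot ps^2$ |
| Frictionless plug-in portfolio | $ps^2$ |
| Cost-aware estimator, before costs | $\big(\pi^2/12+o(1)\big)z^{-2}\cdot ps^2$ |

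Part (ii) shows that a wait exponential in $z^2$ cannot be avoided. Such a wait is also sufficient.

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal V=\mathbb R^p$ and $\beta=0$. Let $\lambda$ be the smallest eigenvalue of the correlation matrix of returns, and suppose that $z^2\ge C\log\{2p(1+\bar z)/\lambda\}$. Then, for every $w_0$ and all $t\ge\exp(C\bar z^2/\lambda)$,*

$$
\mathbb EL(w_t)\le C\,ps^2/z^2 .
$$

If in addition $\bar z^2=O(\log p)$ and $\lambda$ is bounded below, the wait is polynomial in $p$.

### 2.3 Cost-aware Portfolios with a Singular Sample Covariance Matrix

We now estimate the covariance matrix and consider minimum-variance portfolios, so $\gamma=0$ and $\beta=0$. The fund is fully invested in assets $0,1,\dots,p$. Each window has $n+1$ observations, and $\hat\Sigma_t$ is their sample covariance matrix with divisor $n$. No shrinkage is applied. Any measurable choice of minimizer in (1) is allowed.

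In this subsection, $\sigma_j$ is the standard deviation of $R_j-R_0$. Let $\Gamma$ be the correlation matrix of $(R_j-R_0)_{j\ge1}$, and let $\lambda$ be its smallest eigenvalue. Let $v>0$ be the variance of $w^M$.

- **(B1)** Asset $0$, an index, is traded at no cost. For $j\ge1$, $\alpha_j=2a\sigma_j$.
- **(B2)** A ceiling $\bar v\ge4w_0^\top\Sigma w_0$ is fixed. If $w_{t-1}^\top\hat\Sigma_tw_{t-1}>\bar v$, the fund returns to $w_0$ and pays the cost of doing so. Otherwise it follows (1).
- **(B3)** $p\ge n$, $p\ge3$, $a^2\le c_1v$, and $z^2:=na^2/\bar v\ge C_1\lambda^{-1}\log p$.

**Theorem 3.** *There are absolute constants $c_1,C_1,c,C>0$ such that, under (A1)–(A2) and (B1)–(B3), for all $t$,*

$$
\mathbb EL(w_t)\le\frac{C\,p\,\bar v^2}{\lambda\,n^2a^2}+L(w_0)\exp\big(-c\lambda t\,e^{-na^2/v}\big).
$$

*The long-run average cost, including returns to $w_0$, satisfies*

$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\mathbf C(\delta_t)\le\frac{\bar v^2}{n^2a^2}.
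$$

For $p>n$, the frictionless problem has infinitely many solutions, all with zero sample variance. Theorem 3 shows that the cost-aware rule, given the same matrices, approaches the true minimum-variance portfolio when $p=o(n^2)$ and $a,v,\bar v,\lambda$ are fixed. The largest eigenvalue of $\Gamma$ is unrestricted, and the weights $w^M$ may be dense.

**Remark 1.** The proof of Theorem 1 rests on the fact that two portfolios facing the same data never move apart. This fails when the covariance matrix is estimated. The proof of Theorem 3 instead compares the rates at which different assets are traded, and this is why (B1) requires a common cost-to-volatility ratio.

## 3 Conclusion

In a stationary Gaussian market without drift, proportional costs turn the holdings into a memory. The cost-aware rule then learns the frictionless portfolio at rate $p/n^2$ for fixed cost-to-volatility ratios, with no sparsity. We proved this for estimated means under an arbitrary known covariance matrix, and for estimated covariances under (B1)–(B3).

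We have not treated both estimation errors at once, drifting weights, or the nonconvex SCAD penalty. We also have no matching lower bound for Theorem 3.

## Supplementary Material

### S.1 The rule as a random iteration

In Sections S.1–S.4, we give $\mathcal V$ the inner product $\langle x,y\rangle=x^\top\Sigma y$, with norm $|\cdot|$. Put $x_t=w_t-w^M$, so that $L(w_t)=|x_t|^2$. Define $\xi_t\in\mathcal V$ by

$$
\langle\xi_t,\delta\rangle=\tfrac\gamma2(\hat\mu_t-\mu)^\top\delta\quad\text{for all }\delta\in\mathcal V.
$$

The $\xi_t$ are i.i.d. $N(0,s^2I)$ on $\mathcal V$. Since $2w^{M\top}\Sigma\delta=\gamma\mu^\top\delta$ on $\mathcal V$, rule (1) becomes

$$
x_t=x_{t-1}+S(\xi_t-x_{t-1}),\qquad S(y)=\arg\min_{\delta\in\mathcal V}\ |\delta-y|^2+\mathbf C(\delta).
$$

The map $S$ is odd. As a proximal map it is firmly nonexpansive:

$$
|S(y)-S(y')|^2\le\langle S(y)-S(y'),\,y-y'\rangle .
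$$

Let $J(x)=\mathbb E\,S'(\xi-x)\succeq0$, where $S'$ is the derivative of $S$, which exists almost everywhere.

**Lemma 1.** *Let $h'$ be the difference between the updates of $x+h$ and $x$, with noises $\xi+k$ and $\xi$.*

*(a) $|h'|^2\le|h|^2+|k|^2$. If $k=0$, then $|h'|\le|h|$.*

*(b) If $k=0$, then $\mathbb E|h'|^2\le|h|^2-\int_0^1\langle h,J(x+uh)h\rangle\,du$.*

*(c) There is $\epsilon\in(0,1)$ such that $J(x)\succeq\epsilon I$ for all $x$.*

*Proof.* Write $h'=h+D$, where $D=S(\xi-x+k-h)-S(\xi-x)$. Then $|D|^2\le\langle D,k-h\rangle$. Therefore

$$
|h'|^2=|h|^2+2\langle D,h\rangle+|D|^2\le|h|^2+2\langle D,k\rangle-|D|^2\le|h|^2+|k|^2 .
$$

This is (a). For $k=0$ we also have $|h'|^2\le|h|^2+\langle D,h\rangle$. Taking expectations gives (b).

For (c), the first-order condition gives $S(y)=Ay+r(y)$. Here $A$ is positive definite and accounts for the quadratic costs, and $r$ is bounded.

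Fix a unit vector $e$. On any line parallel to $e$, the function $\langle S(\cdot),e\rangle$ is nondecreasing. It increases by at least $1$ over every interval of some fixed length $2\ell$. Condition on the component of $\xi$ orthogonal to $e$. Then $\langle e,J(x)e\rangle$ is at least the minimum of the $N(0,s^2)$ density on $[-\ell,\ell]$. ∎

The next lemma is a form of the inequality of Talagrand (1994).

**Lemma 2.** *Let $f$ be a Lipschitz function of independent $N(0,s^2I)$ vectors $\xi_1,\dots,\xi_m$. Suppose that $\Pr(\nabla_kf\ne0)\le\varpi_k$, where $\nabla_k$ is the gradient in $\xi_k$. Then*

$$
\operatorname{Var}f\le s^2\sum_{k=1}^m\min\Big\{1,\frac2{\log(1/\varpi_k)}\Big\}\,\mathbb E|\nabla_kf|^2 .
$$

*Proof.* Let $U_r$ be the Ornstein–Uhlenbeck operator with correlation $r$. We use two standard facts (Chatterjee, 2014). The first is the identity

$$
\operatorname{Var}f=s^2\int_0^1\sum_k\|U_{\sqrt\rho}\,\nabla_kf\|_2^2\,d\rho .
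$$

The second is Nelson's inequality $\|U_{\sqrt\rho}\,G\|_2\le\|G\|_{1+\rho}$. It extends to vector-valued $G$ because $|U_rG|\le U_r|G|$.

By Hölder's inequality,

$$
\|\nabla_kf\|_{1+\rho}^2\le\varpi_k^{(1-\rho)/(1+\rho)}\|\nabla_kf\|_2^2\le\varpi_k^{(1-\rho)/2}\|\nabla_kf\|_2^2 .
$$

Integrating over $\rho$ gives the claim. ∎

### S.2 Proof of Theorem 1

**Part (i).** By Lemma 1(b) and (c), the transition kernel contracts the squared Wasserstein-2 distance by the factor $1-\epsilon$. So the law of $x_t$ converges in that distance to a unique stationary law. This law is symmetric because $S$ is odd.

The function $x\mapsto\Pr(S(\xi-x)\ne0)$ is bounded and continuous. The function $x\mapsto\mathbb E\,\mathbf C(S(\xi-x))$ is continuous with at most quadratic growth. Hence $\varpi$ and $\mathcal L$ exist.

**Part (ii).** Start the chain at $x_0=0$. Fix a unit vector $e\in\mathcal V$, and put $f=\langle x_m,e\rangle$. We need three properties of $f$.

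1. By Lemma 1(a) and induction, $f$ is a $1$-Lipschitz function of $(\xi_1,\dots,\xi_m)$. Thus $\sum_k|\nabla_kf|^2\le1$ almost everywhere.
2. With the other noises fixed, $f$ is constant on the set of $\xi_k$ for which $\delta_k=0$. Thus $\Pr(\nabla_kf\ne0)\le\Pr(\delta_k\ne0)$, and the right side tends to $\varpi$ as $k\to\infty$.
3. Perturb $\xi_k$ along each vector of an orthonormal basis. Lemma 1 and Fatou's lemma give $\mathbb E|\nabla_kf|^2\le d(1-\epsilon)^{m-k}$.

Apply Lemma 2 and let $m\to\infty$. By property 3, any fixed number of initial dates contributes nothing in the limit. Therefore

$$
\operatorname{Var}\langle x_\infty,e\rangle\le s^2\min\{1,2/\log(1/\varpi)\}.$$

This proves the covariance bound. Summing over a basis gives $\mathbb E|x_\infty|^2\le2ds^2/\log(1/\varpi)$.

The function $f$ is odd, so it has mean zero. Gaussian concentration gives $\mathbb Ee^{uf}\le e^{u^2s^2/2}$, and the bound passes to the limit. Put $y=\xi-x_\infty$, with $\xi$ independent of $x_\infty$. Then

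$$
\Pr(|\langle y,e\rangle|>u)\le2e^{-u^2/(4s^2)},\qquad \mathbb E\langle y,e\rangle^4\le64s^4 .
\tag{2}
$$

Comparing $S(y)$ with the zero trade shows that $\mathbf C(S(y))\le|y|^2\,\mathbb 1\{S(y)\ne0\}$. Apply the Cauchy–Schwarz inequality to each coordinate of $y$:

$$
\mathbb E\,\mathbf C(S(y))\le8ds^2\sqrt\varpi\le\frac{6\,ds^2}{\log(1/\varpi)} .
$$

The last step uses $\sqrt\varpi\log(1/\varpi)\le3/4$. Adding the two bounds proves (ii).

**Part (iii).** Suppose that $2|(\Sigma y)_j|\le\alpha_j$ for all $j$. Then $2\langle y,\delta\rangle\le\mathbf C(\delta)$ for all $\delta\in\mathcal V$, so $S(y)=0$.

The functional $y\mapsto(\Sigma y)_j$ has norm at most $\sigma_j$, and $\alpha_j/(2\sigma_j)=sz_j$. So (2) and a union bound give $\varpi\le2pe^{-z^2/4}$. If $z^2\ge8\log2p$, then $\log(1/\varpi)\ge z^2/8$, and (ii) completes the proof. ∎

### S.3 Proof of Proposition 1

We drop the index $j$. The update is $x_t=\operatorname{median}(N_t-z,\,x_{t-1},\,N_t+z)$, with i.i.d. standard normal $N_t$. So the distribution functions satisfy

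$$
F_t(y)=\bar\Phi(z-y)+\{1-\bar\Phi(z-y)-\bar\Phi(z+y)\}F_{t-1}(y).
$$

The fixed point is the stated $F$.

For $y\ge0$, shifting the variable of integration gives $\bar\Phi(z+y)\le e^{-2zy}\bar\Phi(z-y)$. Hence $1-F(y)\le e^{-2zy}$. By Mills' ratio, $F(u/z)\to(1+e^{-2u})^{-1}$. Dominated convergence now gives

$$
z^2\,\mathbb Ex_\infty^2\to4\int_0^\infty\frac{u\,du}{1+e^{2u}}=\frac{\pi^2}{12}.
$$

The oracle corresponds to $N_t=0$, so it stops at $\pm z$.

For the estimator, assume by symmetry that $x_0\ge z$. Then $x_t\le z/2$ requires $N_k\le-z/2$ for some $k\le t$. This has probability at most $\frac t2e^{-z^2/8}\le\frac12$. ∎

### S.4 Proof of Theorem 2

Rescale so that $s=1$. Let $n_j$ be the $j$th coordinate vector divided by $\sigma_j$. These are unit vectors whose Gram matrix is the correlation matrix. Hence $\sum_j\langle h,n_j\rangle^2\ge\lambda|h|^2$, and the dual basis satisfies $|n_j^*|\le\lambda^{-1/2}$.

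The no-trade region is $K=\{y:|\langle y,n_j\rangle|\le z_j\text{ for all }j\}$. Its diameter is at most $D=2\bar z\sqrt{p/\lambda}$.

The set of $y$ for which $S(y)$ has a given sign pattern is convex, and $S$ is affine on it. By the first-order conditions, $S'(y)$ is almost everywhere the orthogonal projection onto the span of those $n_j$ with $S(y)_j\neq0$. Thus

$$
\langle h,S'(y)h\rangle\ge\frac1p\sum_j\mathbb 1\{S(y)_j\ne0\}\langle h,n_j\rangle^2 .
$$

Suppose that $|\langle x,n_j\rangle|\le z/2$ for all $j$. Then $\Pr(\xi-x\in K)\ge1-2p\bar\Phi(z/2)\ge1/2$.

A point $y\in K+3\bar zn_j^*$ violates the $j$th constraint and no other. So $S(y)_j\ne0$, because the best trade that excludes asset $j$ is zero, and zero is not optimal.

By the Neyman–Pearson lemma, translating a set of Gaussian measure at least $1/2$ by a vector $u$ leaves measure at least $\bar\Phi(|u|)$. Therefore

$$
J(x)\succeq\frac\lambda p\,\bar\Phi(3\bar z/\sqrt\lambda)\,I .
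\tag{3}
$$

Run a stationary chain $x_t^*$ with the same noise, and put $h_t=x_t-x_t^*$. Both chains lie in $\xi_t+K$ at date $t$, so $|h_t|\le D$ for $t\ge1$.

By the sub-Gaussian bound in Section S.2, $\max_j|\langle x_t^*,n_j\rangle|\le z/4$ except with probability $2pe^{-z^2/32}$. When this holds, (3) applies at $x_t^*+uh_t$ for $0\le u\le z/(4D)$. Put

$$
\epsilon_1=\frac{z\lambda}{4Dp}\,\bar\Phi(3\bar z/\sqrt\lambda).
$$

Lemma 1(b) gives

$$
\mathbb E|h_{t+1}|^2\le(1-\epsilon_1)\,\mathbb E|h_t|^2+2\epsilon_1D^2p\,e^{-z^2/32}.
$$

Hence $\mathbb E|h_t|^2\le D^2\{(1-\epsilon_1)^{t-1}+2pe^{-z^2/32}\}$. Under the stated conditions on $z$ and $t$, this is at most $p/z^2$. Combining it with Theorem 1 for $x_t^*$ proves the claim. ∎

### S.5 Proof of Theorem 3

#### Step 1. Reduction to a regression

Put $b_j=\sigma_j(w_j-w_j^M)$ for $j\ge1$, and rescale trades in the same way. From here on, $|b|^2=b^\top\Gamma b=L(w)$.

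The return of $w^M$ is uncorrelated with all the differences $R_j-R_0$, so it is independent of them. After centering and an orthogonal transformation, one window therefore consists of:

- an $n\times p$ matrix $X$ with i.i.d. $N(0,\Gamma)$ rows;
- an independent vector $\varepsilon\sim N(0,vI_n)$.

Condition on the current $b$, and define

$$
Y=\varepsilon+Xb,\quad \theta^2=v+|b|^2,\quad \chi=\frac{\|Y\|_2^2}{n\theta^2},\quad g=\Gamma b,\quad \hat\Gamma=\frac{X^\top X}n,\quad \hat g=\frac{X^\top Y}n .
$$

The law of $\chi$ does not depend on $b$. The stop-loss is triggered if $\theta^2\chi>\bar v$. Otherwise, $\delta$ minimizes $n^{-1}\|Y+X\delta\|_2^2+2a\|\delta\|_1$, so

$$
\|\hat g+\hat\Gamma\delta\|_\infty\le a,\qquad \hat g^\top\delta+\delta^\top\hat\Gamma\delta+a\|\delta\|_1=0,\qquad |\delta|\le\|\delta\|_1\le\frac{\theta^2\chi}{2a}.
\tag{4}
$$

Regressing the rows of $X$ on $Y$ gives

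$$
\hat g=\chi g+\eta,\qquad \eta\mid\chi\ \sim\ N\big(0,\ \nu^2(\Gamma-gg^\top/\theta^2)\big),\qquad \nu^2=\theta^2\chi/n .
$$

Put

$$
\zeta=a/\nu,\qquad q=\bar\Phi(\zeta),\qquad \tau=\nu^2/a,\qquad \bar\tau=\bar v/(na).
$$

Let $\Delta$ be the change in $|b|^2$ at this date.

We take $c_1\le1/25$, and choose $C_1$ last. Note that $z^2\le c_1n$, so $n\ge C_1\lambda^{-1}\log p$. By (4) and (B2), we always have

$$
\Delta\le|b|^2+n\bar v\le|b|^2+p^3\bar\tau^2 .
\tag{5}
$$

#### Step 2. A regular design

Let $I=[0.9,1.1]$. Let $\mathcal G$ be the event that $\hat\Gamma_{jj}\in I$ for all $j$ and that

$$
|\delta|^2\le1.5\,\delta^\top\hat\Gamma\delta+C_0\frac{\log p}n\|\delta\|_1^2\quad\text{for all }\delta .
\tag{6}
$$

For suitable absolute constants $C_0\ge1$ and $c_0>0$, we claim that

$$
\Pr(\mathcal G^c)+\Pr(\chi\notin I)\le e^{-c_0n}.
\tag{7}
$$

Chi-square tail bounds handle $\chi$ and the diagonal entries.

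For (6), we use the Gaussian case of Theorem 1.4 of Liaw, Mehrabian, Plan and Vershynin (2017). Let $Z$ be an $n\times p$ standard Gaussian matrix, and let $\mathcal T$ be a subset of the unit sphere with Gaussian width $W$. The theorem states that, with probability at least $1-e^{-u^2}$,

$$
\sup_{x\in\mathcal T}\big|\|Zx\|_2-\sqrt n\big|\le C(W+u).
$$

Take $\mathcal T=\{\Gamma^{1/2}\delta:|\delta|=1,\ \|\delta\|_1\le R\}$, for which $W\le R\sqrt{2\log2p}$. Take $R=c\sqrt{n/\log p}$ and $u=c\sqrt n$, with $c$ small. Then the first term of (6) suffices when $\|\delta\|_1\le R|\delta|$, and the second suffices otherwise. This proves (7).

We now fix $c_1=\min(1/25,\,c_0/2)$.

#### Step 3. Basic estimates

In Steps 3–5, we condition on a value $\chi\in I$ that does not trigger the stop-loss. Then $z^2\le\zeta^2\le n/20$ and $\tau\le\bar\tau$. Moreover, by (4),

$$
\|\delta\|_1\le n\tau/2,\qquad |b|^2\le p^2\tau^2,\qquad \Delta\le2p^2\tau^2 .
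\tag{8}
$$

The normal hazard rate is increasing and lies between $x$ and $x+1/x$ at $x>0$. So, for $u\ge0$,

$$
\bar\Phi(\zeta+u)\le qe^{-\zeta u},\qquad \bar\Phi(\zeta-u)\le qe^{2\zeta u},\qquad \bar\Phi(\zeta-u)\ge qe^{\zeta u/2}\ \text{ if }u\le\zeta/2 .
\tag{9}
$$

*A trade can be harmful only if the noise is extreme.* Let $\mathcal H=\{\|\eta\|_\infty>a-C_0\tau\log p\}$. By (9),

$$
\Pr(\mathcal H\mid\chi)\le2p^{1+2C_0}q .
$$

By (4),

$$
\Delta=2g^\top\delta+|\delta|^2\le|\delta|^2-\frac2\chi\Big\{\delta^\top\hat\Gamma\delta+(a-\|\eta\|_\infty)\|\delta\|_1\Big\}.
$$

Since $2/\chi\ge1.8$, (6) and (8) give

$$
\Delta\le-\tau\|\delta\|_1\quad\text{on }\mathcal G\setminus\mathcal H .
\tag{10}
$$

*Helpful signals are frequent enough.* Let $\mathcal B_j=\{\operatorname{sign}(g_j)\,\hat g_j\ge a+|g_j|/2\}$, with $\operatorname{sign}(0)=1$. We claim that

$$
\Pr(\mathcal B_j\mid\chi)\ge\min\{\tfrac12,\ \bar\Phi(\zeta-0.3|g_j|/\nu)\}\ge q .
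\tag{11}
$$

The event $\mathcal B_j$ holds whenever $\operatorname{sign}(g_j)\eta_j\ge a-0.4|g_j|$. If $|g_j|\ge2.5a$, this has probability at least $1/2$. Otherwise $g_j^2/\theta^2\le0.1|g_j|/a\le1/4$, and hence

$$
\frac{a-0.4|g_j|}{\sqrt{1-g_j^2/\theta^2}}\le(a-0.4|g_j|)(1+0.1|g_j|/a)\le a-0.3|g_j| .
$$

This proves (11).

In each of the next two cases, we construct a function $U$ of $(b,\chi,\eta)$ such that $\Delta\le U$ on $\mathcal G$, and $U\ge-p^3\tau^2$ everywhere.

#### Step 4. A large gradient

Suppose that $|g_j|\ge A\tau\log p$ for some $j$, where $A\ge3$ is an absolute constant fixed below.

On $\mathcal G\cap\mathcal B_j$, (4) gives $1.1\|\delta\|_1\ge|(\hat\Gamma\delta)_j|\ge|g_j|/2$. Thus $\|\delta\|_1\ge\tau$. By (8) and (10), we may take

$$
U=2p^2\tau^2\,\mathbb 1_{\mathcal H}-\tau^2\,\mathbb 1_{\mathcal B_j\setminus\mathcal H}.
$$

If $C_1\ge A$, then (9) and (11) give $\Pr(\mathcal B_j\mid\chi)\ge p^{0.15A}q$. Choosing $A$ large in terms of $C_0$, we obtain

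$$
\mathbb E[U\mid\chi]\le q\tau^2\big\{2(2p^2+1)p^{1+2C_0}-p^{0.15A}\big\}\le-qp^2\tau^2\le-q|b|^2 .
\tag{12}
$$

#### Step 5. A small gradient

Suppose that $\|g\|_\infty<A\tau\log p$. Put $\kappa=\lambda/40$. Since $\tau=a/\zeta^2$, (B3) gives $\|\chi g\|_\infty\le\kappa a/2$ when $C_1$ is large.

Let $\mathcal H'$ be the event that some $|\eta_j|$ exceeds $(1+\kappa)a$, or that two of them exceed $(1-4\kappa)a$. For $j\ne k$, we have $\operatorname{Var}(\eta_j\pm\eta_k\mid\chi)\le\nu^2(4-2\lambda)$. Also,

$$
\frac{2(1-4\kappa)}{\sqrt{4-2\lambda}}\ge(1-\lambda/10)(1+\lambda/4)\ge1+\kappa .
$$

A union bound and (9) therefore give $\Pr(\mathcal H'\mid\chi)\le4p^2qe^{-\kappa\zeta^2}$.

On $\mathcal G\setminus\mathcal H'$, every $|\hat g_j|$ is at most $(1+1.5\kappa)a$, and all but at most one are at most $(1-3.5\kappa)a$. Consider the trade

$$
\delta_j=-\operatorname{sign}(\hat g_j)\,\frac{(|\hat g_j|-a)_+}{\hat\Gamma_{jj}},\qquad j=1,\dots,p .
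$$

It has at most one nonzero entry, and $\|\hat\Gamma\delta\|_\infty\le2\kappa a$. So it satisfies the optimality conditions, strictly in all coordinates but at most one. All minimizers have the same fitted values, so it is the unique minimizer. Consequently,

$$
\Delta=\sum_j(2g_j\delta_j+\delta_j^2).
$$

Put $D_j=(|\eta_j|-a)_+$ and $u=|\delta_j|$. By symmetry, take $g_j\ge0$. There are two ways to trade.

- If $\hat g_j>a$, then $u\le(1.1g_j+D_j)/0.9$. The $j$th term equals $-g_ju/2+u(u-1.5g_j)$. The last product is positive only if $g_j\le4.2D_j$, and it is then at most $8D_j^2$. On $\mathcal B_j$ we also have $u\ge g_j/2.2$.
- If $\hat g_j<-a$, then $u$ and $g_j$ are both at most $D_j/0.9$. The $j$th term is at most $4D_j^2$.

Since $\|g\|_2^2\le pa^2\le p^3\tau^2$, (8) shows that we may take

$$
U=\sum_j\Big(8D_j^2-\frac{g_j^2}5\,\mathbb 1_{\mathcal B_j}\Big)+3p^3\tau^2\,\mathbb 1_{\mathcal H'} .
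$$

By (9), $\mathbb E[D_j^2\mid\chi]\le4q\nu^2/\zeta^2=4q\tau^2$. Also $\|g\|_2^2\ge\lambda|b|^2$. Using (11) and (B3), we get

$$
\mathbb E[U\mid\chi]\le q\Big(32p\tau^2-\frac\lambda5|b|^2+12p^5\tau^2e^{-\kappa\zeta^2}\Big)\le q\Big(33p\tau^2-\frac\lambda5|b|^2\Big).
\tag{13}
$$

#### Step 6. The recursion

Suppose that $\chi\in I$ triggers the stop-loss. Then $\theta^2\ge\bar v/1.1$, so $\Delta\le-\theta^2/2$. In this case we take $U=-|b|^2/2$.

Put $B=165\,p\bar\tau^2/\lambda$ and $\psi(y)=\bar\Phi(a\sqrt{n/y})$, so that $q=\psi(\theta^2\chi)$. Together with (12) and (13), this gives, for every $\chi\in I$,

$$
\mathbb E[U\mid\chi]\le\frac\lambda5\,\psi\big((v+|b|^2)\chi\big)\,(B-|b|^2)\le\frac\lambda5\,\psi\big((v+B)\chi\big)\,(B-|b|^2).
$$

The second inequality holds for either sign of $B-|b|^2$, because $\psi$ is increasing.

Let $Q=\mathbb E[\psi((v+B)\chi)\,\mathbb 1\{\chi\in I\}]$. It does not depend on $b$, and

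$$
Q\ge\tfrac12\bar\Phi\big(a\sqrt{n/(0.9v)}\big)\ge c\,e^{-na^2/v}\ge c\,e^{-c_0n/2}.
$$

We account for the events $\{\chi\notin I\}$ and $\mathcal G^c$ by (5), (7) and (8). This yields

$$
\mathbb E\Delta\le\frac{\lambda Q}5(B-|b|^2)+e^{-c_0n}\big(|b|^2+3p^3\bar\tau^2\big).
$$

For $C_1$ large, $3p^3e^{-c_0n}\le\lambda Q/10$. Hence

$$
\mathbb E\Delta\le\frac{\lambda Q}{10}\,(3B-|b|^2).
$$

Iterating gives $\mathbb E|b_t|^2\le3B+(1-\lambda Q/10)^t|b_0|^2$, which is the first claim.

#### Step 7. The costs

Let $H=8p/\lambda$, and let $\mathbf C$ denote the cost paid at this date. An ordinary trade costs at most $\bar v$, by (4). A return to $w_0$ costs at most

$$
2a\sqrt{p/\lambda}\,(|b|+|b_0|)\le\sqrt{p/\lambda}\,(|b|^2+\bar v).
$$

Suppose that $\mathcal G$ holds and $\chi\in I$.

- If the stop-loss is triggered, then $\mathbf C\le3\sqrt{p/\lambda}\,\theta^2\le-H\Delta$.
- If it is not triggered and $\mathcal H$ fails, then (10) gives $\mathbf C=2a\|\delta\|_1\le-2\zeta^2\Delta\le-H\Delta$.

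Given $b$, the remaining cases have probability at most $3p^{1+2C_0}e^{-z^2/2}$. In those cases, (5) gives $\mathbf C+H\Delta\le2H(|b|^2+p^3\bar\tau^2)$.

Sum over dates. The increments $\Delta$ telescope, and Step 6 bounds $\mathbb E|b_t|^2$. Therefore

$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\mathbf C(\delta_t)\le6H\,(3B+p^3\bar\tau^2)\,p^{1+2C_0}e^{-z^2/2}\le\bar\tau^2 ,
$$

where the last step uses (B3) with $C_1$ large. ∎
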